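# Matrix Recovery via Nearly Binary Unit-Modulus Rank-One Measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetric rank-one measurements with random unit-modulus entries, supplemented by the diagonal, determine a low-rank complex matrix unless the entries are binary. In this paper, we ask how many measurements are needed when the entries are *nearly* binary. Existing bounds multiply $nr$ by a negative power of $1-c_u$, where $c_u=|\mathbb E u^2|$. We show that the true cost is additive. For every distribution, $\Theta(nr+(r+\log n)/q)$ measurements are necessary and sufficient to identify all $n\times n$ matrices of rank $r$, where $q$ is the probability that an entry avoids its two most likely values. Nuclear norm minimization attains this rate on positive semidefinite matrices, and it is stable there with $O(nr+(r+\log n)/(1-c_u))$ measurements. On some indefinite matrices, in contrast, it needs $\Omega(\min\{n^2,nr/(1-c_u)\})$ measurements. A reweighted version restores an additive rate for arbitrary low-rank matrices, with logarithmic losses in the second term only.

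## 1 Introduction

### 1.1 Problem Setup

We consider the model of Zhou and Zhang [2026]. A matrix $X\in\mathbb C^{n\times n}$ is observed through
$$y=\mathcal A(X)+z,\quad y_d=\mathcal C(X)+z_d,\qquad [\mathcal A(X)]_j=\mathbf u_j^HX\mathbf u_j\quad(1\le j\le m),\tag{1}$$
where $\mathcal C(X)$ is the diagonal of $X$. The entries of the vectors $\mathbf u_j$ are i.i.d. copies of a random variable $u$ with $\mathbb Eu=0$ and $|u|=1$. Given $\|z\|_1\le\varepsilon_1$ and $\|z_d\|_2\le\varepsilon_2$, the estimator is
$$\hat X\in\arg\min_M\|M\|_*\quad\text{s.t.}\quad\|y-\mathcal A(M)\|_1\le\varepsilon_1,\ \ \|y_d-\mathcal C(M)\|_2\le\varepsilon_2.\tag{2}$$

Zhou and Zhang prove a dichotomy in $c_u=|\mathbb Eu^2|$. For each fixed $c_u<1$, (2) recovers every rank-$r$ matrix from $O(nr)$ measurements. For $c_u=1$, the entries are binary and the skew-symmetric part of $X$ is invisible. Our goal is to describe the transition between these regimes. Define
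$$p=\frac{1-c_u}{2},\qquad q=1-\max_{x,x'}\mathbb P(u\in\{x,x'\}),\qquad m_*(r,t)=nr+\frac{r+\log n}{t}.$$

Throughout, $n\ge2$, $1\le r\le n$ and $c_u<1$. The constants $c,C,n_0$ are absolute; in particular, they do not depend on the distribution of $u$. We write $S_X=(X+X^T)/2$ and $K_X=(X-X^T)/2$. The off-diagonal part of $X$ is $X_o$, its operator norm is $\|X\|$, and $\tau_s(X)=\sum_{k>s}\sigma_k(X)$.

### 1.2 Motivation

Two-state phase shifters are the simplest phase-only hardware, but they cannot distinguish $X$ from $X^T$. There are two natural ways to depart slightly from them:

- In the *four-phase model*, $u$ is uniform on $\{\pm1\}$ with probability $1-p$ and uniform on $\{\pm\mathrm i\}$ with probability $p$. Here $q=p$.
- In the *jitter model*, $u=\pm e^{\mathrm i\theta}$, with a fair sign and $\theta$ uniform on $[-\varphi,\varphi]$, $0<\varphi\le\pi/4$. Here $q=1$ and $p\le\varphi^2$.

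The dichotomy does not say how rare the extra phases, or how small the jitter, can be before $O(nr)$ measurements stop being enough.

### 1.3 Related Work

Recovery from $O(nr)$ rank-one measurements was established by Cai and Zhang [2015] and Chen et al. [2015a] through $\ell_2/\ell_1$ isometries, and by Kabanava et al. [2016] through null space properties. Evans and Lai [2020] study the conjugation ambiguity that remains when the vectors are exactly real.

In the guarantees known to us, nearness to that case costs a multiplicative factor. The lower isometry constant of Zhou and Zhang [2026, Eq. (62)] is of order $p^{3/2}$, and following it through their proof gives $m\gtrsim p^{-6}\log(1/p)\,nr$. For sub-Gaussian phase retrieval, Krahmer and Stöger [2020] require $n$ times a negative power of $1-c_u^2$. Under $4+\delta$ moments, Huang and Li [2026] require $m\gtrsim\zeta^{-3-8/\delta}nr$, where $\zeta=\min\{\mathbb E|u|^4-1,\,1-c_u^2\}$. The last two papers do not observe the diagonal, and both leave the optimal dependence open. We determine it for model (1).

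Our proofs borrow several ideas. These include small-ball estimates combined with VC theory [Koltchinskii and Mendelson, 2015], algebraic dimension counting [Conca et al., 2015], and the separate treatment of sparse and spread vectors [Rudelson and Vershynin, 2008]. Our lower bound for (2) uses a quotient property in the sense of Wojtaszczyk [2010]. We derive it from Adamczak et al. [2011], whose theorem Fengler and Jung [2019] also applied to centered rank-one matrices. Row-weighted nuclear norms were used for matrix completion by Chen et al. [2015b].

### 1.4 Our Contributions

- **The exact recovery threshold for every distribution.** Identifying all rank-$r$ matrices takes $\Theta(m_*(r,q))$ measurements. The governing parameter is therefore $q$, not $c_u$. Estimator (2) attains this rate on all positive semidefinite (PSD) matrices of rank at most $r$.
- **A weighted mixed-norm isometry.** We prove a near isometry with $O(m_*(r,p))$ measurements and deduce stable recovery. Both the sample size and the noise amplification are optimal as functions of $c_u$.
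- **Failure and repair of nuclear norm minimization.** For every distribution and $r\ge2$, (2) needs $\Omega(\min\{n^2,nr/p\})$ measurements on some Hermitian matrices of rank at most $r$. A sequence of $T$ reweighted programs recovers any fixed rank-$r$ matrix to relative accuracy $2^{-T}$ from $O(nr+(r+T\log(nT))/p)$ measurements.

## 2 Near Isometry of Nearly Binary Measurements

### 2.1 Limitations of Two-Phase Measurements

The parameters $p$ and $q$ vanish together, since $p=0$ forces binary entries and the following bound holds.

**Lemma 2.1.** *One has $p\le3q$.*

The role of $q$ comes from an ambiguity shared by all two-letter alphabets, antipodal or not. Suppose that the entries of $\mathbf u$ on a set $I$ take only two values. Then $\mathbf u_I=\alpha\mathbf 1+\gamma\mathbf s$ with $\mathbf s\in\{\pm1\}^I$. Hence
$$\mathbf u^HK\mathbf u=|\gamma|^2\mathbf s^TK\mathbf s=0\tag{3}$$
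for every $K=-K^T$ supported on $I\times I$ with $K\mathbf 1=0$.

**Proposition 2.1.** *Let $n\ge n_0$ and $m\le c\,m_*(r,q)$. With probability at least $0.9$, two distinct PSD matrices of rank at most $r$ have the same images under $\mathcal A$ and $\mathcal C$.*

Both statements are proved in Appendix A.2.

### 2.2 The Kernel of the Measurements

The next theorem matches this lower bound. It also excludes from the kernel every matrix whose tail is controlled by its symmetric part.

**Theorem 2.1.** *Let $s\ge1$ be an integer and $m\ge Cm_*(s,q)$. With probability at least $1-Ce^{-cqm}$, the only matrix $H$ satisfying*
$$\mathcal A(H)=0,\qquad\mathcal C(H)=0,\qquad\tau_s(H)\le\sqrt s\,\|S_H\|_F$$
*is $H=0$.*

The proof is given in Appendix A.3. The rate is additive for the following reason. A skew-symmetric matrix with $h$ nonzero rows is detected by a measurement with probability at least $c\min\{1,hq\}$. It also has only $h$ nonzero columns, so at rank $s$ it has $O(hs)$ parameters. Matrices that are rarely detected thus form small families.

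### 2.3 Auxiliary Operator for Nearly Binary Measurements

For stability, we compare the mixed norm of the data with its expectation:
$$\|H\|_{\mathcal A}=\tfrac1m\|\mathcal A(H)\|_1+\|\mathcal C(H)\|_2,\qquad\|H\|_u=\mathbb E|\mathbf u^HH\mathbf u|+\|\mathcal C(H)\|_2.$$
The SVD gives $\|H\|_u\le2\|H\|_*$. In the four-phase model, a skew-symmetric $K$ has $\|K\|_u$ of order $p\|K\|_F$ if it is very sparse, and up to $\sqrt p\|K\|_F$ if it is spread out. We capture both cases with row weights. Let $\Omega=\{\omega\in[0,1]^n:\sum_k\omega_k\le1\}$, and define
$$\mathcal T_\omega(H)=\begin{bmatrix}S_H\\ W_\omega K_H\end{bmatrix},\qquad W_\omega=\operatorname{diag}\Big(\frac{p}{\sqrt{p+\omega_k}}\Big).$$
This operator at most doubles the rank and the nuclear norm. Hence
$$\tau_{2s}(\mathcal T_\omega(H))\le2\tau_s(H).\tag{4}$$

**Lemma 2.2.** *For every $H$ there is $\omega\in\Omega$ with $\|\mathcal T_\omega(H)\|_F\le C\|H\|_u$. In particular,*
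$$\|S_H\|_F+p\|K_H\|_F\le C\|H\|_u.\tag{5}$$

The proof is given in Appendix A.4.

### 2.4 Weighted mRIP

The following property refines the mixed-norm restricted isometry property (mRIP) of Zhou and Zhang.

**Definition 2.1 (Weighted mRIP).** *The operator $\mathcal A$ has the weighted mRIP with parameters $(s,\epsilon)$ if, for all $H\in\mathbb C^{n\times n}$ and all $\omega\in\Omega$,*
$$\big|\|H\|_{\mathcal A}-\|H\|_u\big|\le\epsilon\Big(\|H\|_u+\frac{\tau_s(\mathcal T_\omega(H))}{\sqrt s}\Big).\tag{6}$$

When $\operatorname{rank}H\le s/2$, the last term vanishes and (6) is a $(1\pm\epsilon)$ isometry.

**Theorem 2.2.** *Let $s\ge1$ be an integer, $0<\epsilon<1$ and $m\ge C\epsilon^{-2}m_*(s,p)$. Then (6) holds with probability at least $1-e^{-c\epsilon^2pm}$.*

The proof is given in Appendix A.5.

## 3 Exact and Stable Matrix Recovery With Nearly Binary Measurements

The behavior of (2) depends on the *symmetrization gap*
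$$\Gamma(X)=\|X\|_*-\|S_X\|_*\ge0.$$

### 3.1 Matrix Recovery for $\Gamma(X)=0$

When the gap vanishes, the nuclear norm has a symmetric subgradient at $X$. The tail of the error is then controlled by its symmetric part, which is well measured under every distribution.

**Lemma 3.1.** *If $\|X+H\|_*\le\|X\|_*$, then*
$$\tau_{8r}(H)\le\sqrt{2r}\,\|S_H\|_F+2\Gamma(X)+2\tau_r(X).$$
*Moreover, $\Gamma(X)=0$ whenever $X$ is PSD, transpose-symmetric, or of rank one.*

**Theorem 3.1.** *Let $m\ge Cm_*(r,q)$ and $\varepsilon_1=\varepsilon_2=0$. With probability at least $1-Ce^{-cqm}$, the map $(\mathcal A,\mathcal C)$ is injective on matrices of rank at most $r$, and every such matrix with $\Gamma(X)=0$ is the unique solution of (2).*

By Proposition 2.1, this sample size is optimal for every distribution.

**Theorem 3.2.** *Let $m\ge Cm_*(r,p)$. With probability at least $1-e^{-cpm}$, for all $X$ and all admissible noise, the error $H=\hat X-X$ of (2) satisfies*
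$$\|S_H\|_F+p\|K_H\|_F\le C\Big(\frac{\tau_r(X)+\Gamma(X)}{\sqrt r}+\frac{\varepsilon_1}{m}+\varepsilon_2\Big).$$

These three results are proved in Appendix A.6. The four-phase model shows that Theorem 3.2 is optimal in two respects.

- Since $q=p$, Proposition 2.1 shows that the sample size cannot be reduced.
- Let $X_\pm=(e_1\pm\mathrm ie_2)(e_1\pm\mathrm ie_2)^H$. Then $\|X_+-X_-\|_F=2\sqrt2$, while $\|X_+-X_-\|_u\le8p$. By Markov's inequality, no estimator can improve the order $1/p$ of the noise amplification.

### 3.2 Matrix Recovery for $\Gamma(X)>0$

With a positive gap, a multiplicative loss is unavoidable for (2).

**Theorem 3.3.** *Let $n\ge n_0$ and $\varepsilon_1=\varepsilon_2=0$, and fix $X$ with $\Gamma(X)>0$. If*
$$m\le c\min\Big\{n^2,\ \frac{n\,\Gamma(X)^2}{p\,\|K_X\|_F^2}\Big\},$$
*then with probability at least $0.9$ every solution of (2) satisfies $\|\hat X-X\|_*\ge\Gamma(X)/2$.*

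The proof is given in Appendix A.7. For $r\ge2$, take $X=\mathrm iK$, where $K$ is real and skew-symmetric with $2\lfloor r/2\rfloor$ nonzero singular values, all equal to one. This Hermitian matrix requires $\Omega(\min\{n^2,nr/p\})$ measurements.

The loss can be avoided by estimating the weights $\omega$ from residuals. Multiplying $u$ by a fixed phase leaves $\mathcal A$ unchanged, so we assume from now on that $\mathbb Eu^2=c_u$. Writing $u=a+\mathrm ib$, we then have
$$\mathbb Ea^2=1-p\ge\tfrac12,\qquad\mathbb Eb^2=p,\qquad\mathbb Eab=0.$$
Let $\beta$ be a median of $|b|$ under the probability measure $b^2\,d\mathbb P/p$, and put $\chi(b)=|b|\mathbf 1_{\{|b|\ge\beta\}}$.

Assume that $\|z\|_\infty\le\sigma$ and $\|z_d\|_2\le\sigma$. Split the measurements into a main batch of size $m_0$ and $T$ test batches. Each test batch has $L=2\lceil C\log(nT)\rceil+1$ groups of $N=\lceil C/p\rceil$ measurements. Let $\mathcal F$ be the feasible set of (2) for the main batch, with $\varepsilon_1=m_0\sigma$ and $\varepsilon_2=\sigma$. Starting from $X_0=0$, perform the following steps for $t=0,\dots,T-1$, breaking ties by a fixed rule.

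1. Take a new test batch. For each $k$, let $g_k$ be the median over its groups $G$ of $N^{-1}\sum_{j\in G}\chi(b_{j,k})\,|y_j-\mathbf u_j^HX_t\mathbf u_j|$.
2. Let $I$ index the $\min\{n,\lceil\beta/p\rceil\}$ largest $g_k$. Set $\omega_k=g_k\mathbf 1_{\{k\in I\}}/\sum_{l\in I}g_l$, with $0/0=0$.
3. Let $R_t$ be a best rank-$2r$ approximation of $\mathcal T_\omega(X_t)$. Solve the convex program $X_{t+1}\in\arg\min_{M\in\mathcal F}\|\mathcal T_\omega(M)-R_t\|_*$.

**Theorem 3.4.** *Fix $X$ of rank at most $r$ and the noise before the vectors are drawn, and let $m_0=\lceil Cm_*(r,p)\rceil$. With probability at least $1-e^{-cpm_0}-1/n$,*
$$\|X_T-X\|_u\le2^{-T}\|X\|_u+C\sigma.$$
*The total number of measurements is $O(nr+(r+T\log(nT))/p)$.*

The proof is given in Appendix A.8. By (5), in the noiseless case $T=O(\log(r/(p\eta)))$ rounds give relative Frobenius error $\eta\in(0,1)$.

## 4 Examples

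In the four-phase model with $p=(\log n)/n$, a measurement vector has $\log n$ non-real entries on average. Nevertheless, $O(nr)$ measurements identify all rank-$r$ matrices, and (2) recovers all PSD ones. If $r\ge\log n$, one non-real entry per vector on average is enough.

For the same $p=(\log n)/n$, (2) needs $\Omega(n^2/\log n)$ measurements to recover $\mathrm i(e_1e_2^T-e_2e_1^T)$. The reweighted method reaches any fixed inverse-polynomial accuracy with $O(n\log n)$.

In the jitter model, (2) recovers all PSD rank-$r$ matrices exactly from $O(nr)$ noiseless measurements, however small $\varphi$ is. For the indefinite matrix above, it needs $\Omega(\min\{n^2,n/\varphi^2\})$.

## 5 Conclusion

We have determined how the sample complexity of model (1) grows as the entries become binary. Exact recovery is governed by the probability $q$ of a third phase, and the rate $O(nr)$ persists precisely when $q\gtrsim(r+\log n)/(nr)$. Nuclear norm minimization attains the threshold on PSD matrices. On indefinite matrices it can be far from optimal, and row reweighting removes the multiplicative loss.

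## References

R. Adamczak, A. E. Litvak, A. Pajor, and N. Tomczak-Jaegermann. Restricted isometry property of matrices with independent columns and neighborly polytopes by random sampling. *Constr. Approx.*, 2011. arXiv:0904.4723.

T. T. Cai and A. Zhang. ROP: Matrix recovery via rank-one projections. *Ann. Statist.*, 2015.

E. J. Candès and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. *IEEE Trans. Inf. Theory*, 2011.

Y. Chen, Y. Chi, and A. J. Goldsmith. Exact and stable covariance estimation from quadratic sampling via convex programming. *IEEE Trans. Inf. Theory*, 2015a.

Y. Chen, S. Bhojanapalli, S. Sanghavi, and R. Ward. Completing any low-rank matrix, provably. *J. Mach. Learn. Res.*, 2015b.

A. Conca, D. Edidin, M. Hering, and C. Vinzant. An algebraic characterization of injectivity in phase retrieval. *Appl. Comput. Harmon. Anal.*, 2015.

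L. Evans and C.-K. Lai. Conjugate phase retrieval on $\mathbb C^M$ by real vectors. *Linear Algebra Appl.*, 2020.

A. Fengler and P. Jung. On the restricted isometry property of centered self Khatri–Rao products. Preprint, 2019.

J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 1983.

G. Huang and S. Li. Low-rank matrix recovery via heavy-tailed quadratic sampling. arXiv:2607.08671, 2026.

W. B. Johnson and G. Schechtman. Sums of independent random variables in rearrangement invariant function spaces. *Ann. Probab.*, 1989.

M. Kabanava, R. Kueng, H. Rauhut, and U. Terstiege. Stable low-rank matrix recovery via null space properties. *Inf. Inference*, 2016.

V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *Int. Math. Res. Not.*, 2015.

F. Krahmer and D. Stöger. Complex phase retrieval from subgaussian measurements. *J. Fourier Anal. Appl.*, 2020.

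M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

M. Rudelson and R. Vershynin. The Littlewood–Offord problem and invertibility of random matrices. *Adv. Math.*, 2008.

Y. Seginer. The expected norm of random matrices. *Combin. Probab. Comput.*, 2000.

M. Talagrand. A new look at independence. *Ann. Probab.*, 1996.

A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. Amer. Math. Soc.*, 1968.

P. Wojtaszczyk. Stability and instance optimality for Gaussian measurements in compressed sensing. *Found. Comput. Math.*, 2010.

T. Zhou and W. Zhang. Matrix recovery via symmetric unit-modulus rank-one measurements and diagonal information. *NeurIPS*, 2026.

## A Proof of Main Results

### A.1 Tools

The $\epsilon_j$ denote independent random signs. We use symmetrization and contraction [Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12], together with the following facts.

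**(F1)** Independent centered Hilbert-space vectors satisfy $\mathbb E\|\sum_k\xi_k\|\ge c\,\mathbb E(\sum_k\|\xi_k\|^2)^{1/2}$. This follows from symmetrization and the Khintchine–Kahane inequality.

**(F2)** One has $\mathbb E|\mathbf u^HX_o\mathbf u|^2=(1+c_u^2)\|(S_X)_o\|_F^2+(1-c_u^2)\|K_X\|_F^2$ and $\|\mathbf u^HX_o\mathbf u\|_{\psi_1}\le C\|X_o\|_F$ [Zhou and Zhang, 2026, Eq. (42) and proof of Lemma B.3].

**(F3)** A class of real functions that depend quadratically on $D$ real parameters has pseudo-dimension $O(D)$ [Warren, 1968]. After clipping to $[-B,B]$, its Rademacher average on $m$ points is at most $CB\sqrt{D/m}$ [van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8].

**(F4)** Let $V$ have i.i.d. centered entries in $[-1,1]$, and let $\varrho$ be its largest Euclidean row or column norm. Then $(\mathbb E\|V\|^t)^{1/t}\le C(\mathbb E\varrho+\sqrt t)$ for $t\ge1$ [Seginer, 2000; Talagrand, 1996].

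**(F5)** The complex $h\times h$ matrices of rank at most $s$ and unit Frobenius norm have a $1/4$-net of size $e^{Chs}$ [Candès and Plan, 2011, Lemma 3.1]. The supremum of the modulus of a linear functional on this set is at most twice its maximum on the net.

**(F6)** Let $\xi_1,\dots,\xi_m$, with $m\le d$, be independent centered vectors on the sphere of radius $\sqrt d$ in $\mathbb R^d$, whose unit marginals have $\psi_1$-norm at most $\psi$. With probability at least $1-Ce^{-c\sqrt m}$, their Gram matrix satisfies $\|G/d-I\|\le\frac14+C(1+\psi)^2\sqrt{m/d}\log(ed/m)$ [Adamczak et al., 2011, Theorem 3.3].

### A.2 Proof of Lemma 2.1 and Proposition 2.1

Let $x\ne x'$ attain the maximum defining $q$, with masses $\alpha\ge\alpha'$. Since $\mathbb Eu=0$, we have $|\alpha x+\alpha'x'|\le q$. Hence $\alpha-\alpha'\le q$ and $\alpha'|x+x'|\le2q$. Therefore
$$c_u\ge(1-q)-\alpha'|x^2-x'^2|-q\ge1-6q,$$
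which proves the lemma.

For the proposition, we distinguish which of $nr$, $(\log n)/q$ and $r/q$ is largest. In the last two cases, $q\le1/2$. Call an entry *exceptional* if it lies outside $\{x,x'\}$.

*The term $nr$ is largest.* Then $m<nr/2$. The PSD matrices of rank $r$ form a real manifold of dimension $2nr-r^2\ge n+nr/2$, and their data lie in $\mathbb R^{m+n}$. Invariance of domain rules out injectivity.

*The term $(\log n)/q$ is largest.* Then $m\le(\log n)/(4q)$. Independently, each coordinate has no exceptional entry with probability $(1-q)^m\ge n^{-1/2}$. With probability at least $0.9$, three such coordinates exist. Let $w$ equal $(1,e^{2\pi\mathrm i/3},e^{4\pi\mathrm i/3})$ on them and zero elsewhere. By (3), the distinct matrices $ww^H$ and $\bar w\bar w^H$ have the same data.

*The term $r/q$ is largest.* Then $r\ge\log n\ge4$. The real skew-symmetric $K$ supported on the first $r$ coordinates with $K\mathbf 1=0$ form a space of dimension $\binom{r-1}{2}\ge r^2/6$. By (3), only vectors with an exceptional entry among these coordinates constrain $K$, each through one real equation. Their expected number is at most $mqr\le3cr^2$. With probability at least $0.9$, some $K$ with $\|K\|=1$ therefore has $\mathcal A(K)=0$. The PSD matrices $(I_r\oplus0)\pm\mathrm iK$ have the same data. □

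### A.3 Proof of Theorem 2.1

**Lemma A.1.** *(a) For every $H$, $\mathbb P(|\mathbf u^HH\mathbf u|\ge c\|(S_H)_o\|_F)\ge c$.*

*(b) If $K=-K^T$ has $h$ nonzero rows, then $\mathbb P(\mathbf u^HK\mathbf u\ne0)\ge c\min\{1,hq\}$.*

*Proof.* Write $S=S_H$, $K=K_H$ and $Z(\mathbf u)=\mathbf u^HH\mathbf u$. Let $\mathbf u'$ be an independent copy of $\mathbf u$, and put $d=\mathbf u-\mathbf u'$. For a set $J$ of coordinates,
$$Z(\mathbf u)-Z(\mathbf u'_J,\mathbf u_{J^c})-Z(\mathbf u_J,\mathbf u'_{J^c})+Z(\mathbf u')=\sum_{k\in J,\,l\notin J}v_{kl},$$
where
$$v_{kl}=2S_{kl}\operatorname{Re}(\bar d_kd_l)+2\mathrm iK_{kl}\operatorname{Im}(\bar d_kd_l).$$
The $d_k$ are independent and symmetric, so the sum has the law of $\sum\epsilon_k\epsilon_lv_{kl}$. Given $d$, the latter has second absolute moment $R^2=\sum|v_{kl}|^2$ and fourth absolute moment at most $CR^4$. Each of the four terms on the left has the law of $Z$. The Paley–Zygmund inequality therefore gives
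$$\mathbb P(|Z|>t/8)\ge c\,\mathbb P(R>t)\qquad(t\ge0).\tag{7}$$
Below we also use that a $[0,1]$-valued variable with mean at least $\mu$ is at least $\mu/2$ with probability at least $\mu/2$.

(a) Choose $J$ with $\sum_{k\in J,l\notin J}|S_{kl}|^2\ge\|S_o\|_F^2/4$. The covariance $\Sigma$ of $d_k\in\mathbb R^2$ has trace $2$, so $\mathbb E(\operatorname{Re}\bar d_kd_l)^2=\|\Sigma\|_F^2\ge2$. Since $|\bar d_kd_l|\le4$, we get $\mathbb P(|\operatorname{Re}\bar d_kd_l|\ge1)\ge1/15$.

Exchanging $d_k$ and $d_l$ preserves the first term of $v_{kl}$ and negates the second. Hence $\mathbb P(|v_{kl}|\ge2|S_{kl}|)\ge1/30$. Averaging the indicators of these events with weights $|S_{kl}|^2$ gives $\mathbb P(R^2\ge\|S_o\|_F^2/60)\ge1/60$. Now apply (7).

(b) The support graph of $K$ on its nonzero rows has no isolated vertex. Two-color a spanning forest, and let $J$ be the larger color class. Each $k\in J$ has some $l(k)\notin J$ with $K_{k,l(k)}\ne0$.

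Atoms of $u$ have mass at most $1/2$, so $\mathbb P(d_l\ne0)\ge1/2$. With probability at least $1/4$, at least $h/8$ indices $k\in J$ therefore have $d_{l(k)}\ne0$. Condition on $\mathbf u'$ and $\mathbf u_{J^c}$. For each such $k$, the equation $v_{k,l(k)}=0$ confines $u_k$ to a line, which meets the circle in at most two points. Thus $\mathbb P(R>0)\ge\frac14(1-(1-q)^{h/8})$. Apply (7) with $t=0$. □

*Proof of Theorem 2.1.* **Step 1: the symmetric part vanishes.** Consider any $H$ with zero diagonal, $\|S_H\|_F=1$ and $\tau_s(H)\le\sqrt s$. After multiplying $H$ by $\mathrm i$ if necessary, Lemma A.1(a) gives $\mathbb P(|\operatorname{Re}\mathbf u^HH\mathbf u|\ge c_0)\ge c_0$ for an absolute $c_0\in(0,1]$.

Write $H=H_0+H_1$, with $H_0$ a best rank-$2s$ approximation. Then $\|H_1\|_*\le\sqrt s$ and $\|H_1\|\le1/\sqrt s$, so $\|H_1\|_F\le1$. Put
$$f_\nu(\mathbf u)=\operatorname{Re}\mathbf u^H(H_\nu)_o\mathbf u\quad(\nu=0,1),\qquad F=\big|[f_0]_B+[f_1]_B\big|,$$
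where $[\cdot]_B$ denotes clipping to $[-B,B]$. By (F2), an absolute $B$ satisfies $\mathbb P(|f_1|>B-1)\le c_0/2$. If $|f_1|\le B-1$ and $|f_0+f_1|\ge c_0$, then $F\ge c_0$. Hence $\mathbb EF\ge c_0^2/2$. On the other hand, $\mathcal A(H)=0$ would force $F(\mathbf u_j)=0$ for all $j$.

The functions $f_0$ depend quadratically on $8ns$ real parameters, so (F3) applies to them. The functions $f_1$ have Rademacher average at most
$$\frac{\sqrt s}{m}\,\mathbb E\Big\|\sum_j\epsilon_j(\mathbf u_j\mathbf u_j^H-I)\Big\|\le C\sqrt{ns/m},$$
by (F2) and Bernstein's inequality on a net of the sphere. By contraction, the class of all $F$ has Rademacher average at most $C\sqrt{ns/m}$. Symmetrization and McDiarmid's inequality show that, with probability at least $1-e^{-cm}$, every $F$ has empirical mean at least $c_0^2/4$. On this event, every $H$ in the theorem has $S_H=0$, and hence $\tau_s(H)=0$.

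**Step 2: the skew-symmetric part vanishes.** Fix a set $I$ of size $h\ge2$. Every skew-symmetric matrix of rank at most $s$ on $I\times I$ has the form $K(w)=UV^T-VU^T$, with $w=(U,V)\in\mathbb C^{2hs}$. Call $w$ *full* if all $h$ rows of $K(w)$ are nonzero.

Start with the list $\{\mathbb C^{2hs}\}$. At step $j$, replace each listed variety $Y$ by those irreducible components of $Y\cap\{w:\mathbf u_j^HK(w)\mathbf u_j=0\}$ that contain a full point. Let $\Phi_j=\sum_Y\deg(Y)\,4^{\dim Y}$, summed over the resulting list.

Apply Lemma A.1(b) to a full point of $Y$. With conditional probability at least $c\min\{1,hq\}$, the new quadratic does not vanish identically on $Y$. In that case the components have smaller dimension, and their total degree is at most $2\deg Y$ by Bézout's inequality [Heintz, 1983]. The contribution of $Y$ is then at least halved, and otherwise it is unchanged. Therefore
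$$\mathbb E\Phi_m\le16^{hs}e^{-cm\min\{1,hq\}}.$$
A full point solving all $m$ equations forces $\Phi_m\ge1$. Summing over $I$ bounds the failure probability by
$$\sum_{h\ge2}\big(n16^se^{-cmq}\big)^h+2^n16^{ns}e^{-cm}\le Ce^{-c'qm}.\qquad\square$$

### A.4 Proof of Lemma 2.2

Write $\mathbf u=\mathbf a+\mathrm i\mathbf b$, $S=S_H$ and $K=K_H$, and let $\rho_k$ be the Euclidean norm of row $k$ of $K$. Then
$$\mathbf u^HH\mathbf u=\operatorname{tr}H+\mathbf a^TS_o\mathbf a+\mathbf b^TS_o\mathbf b+2\mathrm i\,\mathbf a^TK\mathbf b.\tag{8}$$

**Lemma A.2.** *If $\lambda>0$ and $\lambda\ge\|H\|_u$, then*
$$|\operatorname{tr}H|+\|S\|_F+\mathbb E\|K\mathbf b\|_2\le C\lambda,\tag{9}$$
$$\sum_k\mathbb E\min\{\rho_k^2b^2/\lambda^2,\ \rho_k|b|/\lambda\}\le C.\tag{10}$$

*Proof.* For Hilbert-space vectors $\alpha_k,\gamma_k$, put $\xi_k=a_k\alpha_k+b_k\gamma_k$. Then $\mathbb E\|\xi_k\|\ge\|\mathbb Ea_k\xi_k\|\ge\|\alpha_k\|/2$. So (F1) and Jensen's inequality give
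$$\mathbb E\Big\|\sum_k(a_k\alpha_k+b_k\gamma_k)\Big\|\ge c\Big(\sum_k\|\alpha_k\|^2\Big)^{1/2}.\tag{11}$$

We have $|\operatorname{tr}H|=|\mathbb E\mathbf u^HH\mathbf u|\le\lambda$, so $Z=\mathbf u^HH_o\mathbf u$ satisfies $\mathbb E|Z|\le2\lambda$. For a set $J$, with coordinate projection $P_J$,
$$Z-\mathbb E[Z|\mathbf u_J]-\mathbb E[Z|\mathbf u_{J^c}]=2\sum_{k\in J}(a_k\alpha_k+b_k\gamma_k).$$
Here $\alpha=P_JSP_{J^c}\mathbf a+\mathrm iP_JKP_{J^c}\mathbf b$, and $\gamma$ also depends only on $\mathbf u_{J^c}$. The left side has $L^1$-norm at most $6\lambda$. Applying (11) conditionally on $\mathbf u_{J^c}$ gives $\mathbb E\|\alpha\|_2\le C\lambda$.

Applying (11) to $\alpha$ gives $\|P_JSP_{J^c}\|_F\le C\lambda$. The triangle inequality then gives $\mathbb E\|P_JKP_{J^c}\mathbf b\|_2\le C\lambda$. For uniformly random $J$, every matrix satisfies $M_o=4\,\mathbb E_JP_JMP_{J^c}$. Averaging over $J$ and using $\|\mathcal C(H)\|_2\le\lambda$ proves (9).

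The second bound is of a standard type [Johnson and Schechtman, 1989]. By (F1) and (9), the variables $\zeta_k=\rho_k|b_k|/(C\lambda)$ satisfy $\mathbb E\|\zeta\|_2\le1/4$ for a suitable $C$. Thus $\mathbb P(\|\zeta\|_2\le1)\ge3/4$. The events $\{\zeta_k>1\ge\max_{l\ne k}\zeta_l\}$ are disjoint, so
$$\tfrac34\sum_k\mathbb E\zeta_k\mathbf 1_{\{\zeta_k>1\}}\le\tfrac14.$$
For $Q=\sum_k\min\{\zeta_k^2,1\}$, independence gives $\frac34e^{-1}\le\mathbb Ee^{-Q}\le e^{-\mathbb EQ/2}$. These two estimates prove (10). □

*Proof of Lemma 2.2.* Take $\lambda=\|H\|_u$. If $\lambda=0$, then (9) forces $H=0$. Otherwise, since $|b|\ge b^2$, (10) implies
$$p\sum_{\rho_k\le\lambda}\rho_k^2\le C\lambda^2,\qquad p\sum_{\rho_k>\lambda}\rho_k\le C\lambda.\tag{12}$$
Set $\omega_k=p\rho_k\mathbf 1_{\{\rho_k>\lambda\}}/(C\lambda)$. Then $\omega\in\Omega$, and (12) gives
$$\|W_\omega K\|_F^2=\sum_k\frac{p^2\rho_k^2}{p+\omega_k}\le C'\lambda^2.$$
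Together with (9), this proves the first claim. The bound $W_\omega\succeq(p/2)I$ gives (5). □

### A.5 Proof of Theorem 2.2

Write $\|M\|_{(s)}=\|M\|_F+\|M\|_*/\sqrt s$. Define
$$\mathcal G=\{H:|\operatorname{tr}H|\le1,\ \|\mathcal T_\omega(H)\|_{(s)}\le1\text{ for some }\omega\in\Omega\},\qquad\Delta=\sup_{H\in\mathcal G}\big|\|H\|_{\mathcal A}-\|H\|_u\big|.$$

**Step 1: reduction to $\mathcal G$.** Given $H$ and $\omega$, take $\omega'$ from Lemma 2.2 and put $\omega''=(\omega+\omega')/2$. Both $W_{\omega''}\preceq\sqrt2W_\omega$ and $W_{\omega''}\preceq\sqrt2W_{\omega'}$ hold. Since $\|M\|_*\le\sqrt s\|M\|_F+\tau_s(M)$,
$$|\operatorname{tr}H|+\|\mathcal T_{\omega''}(H)\|_{(s)}\le C\big(\|H\|_u+\tau_s(\mathcal T_\omega(H))/\sqrt s\big).$$
It therefore suffices to show that $\Delta\le\epsilon/C$.

**Step 2: decoupling.** Let $1\le t\le mp$. The modulus $|w|$ is a constant multiple of the average of $|\operatorname{Re}(e^{\mathrm i\theta}w)|$ over $\theta$, and $\mathcal G$ is invariant under phases. Symmetrization, contraction and (8) therefore give
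$$m\|\Delta\|_{L^t}\le C\sqrt{mt}+C\Big\|\sup_{\mathcal G}\Big|\sum_j\epsilon_j\mathbf u_j^H(S_H)_o\mathbf u_j\Big|\Big\|_{L^t}+C\Big\|\sup_{\mathcal G}\Big|\sum_j\epsilon_j\mathbf a_j^TK_H\mathbf b_j\Big|\Big\|_{L^t}.$$
At the cost of a factor $4$, we may replace the two sums by $\Lambda_1(S_H)$ and $\Lambda_2(K_H)$, where
$$\Lambda_1(M)=\sum_j\epsilon_j\mathbf u_j^HM\mathbf u_j',\qquad\Lambda_2(M)=\sum_j\epsilon_j\mathbf a_j^TM\mathbf b_j',$$
and primes denote independent copies. To see this, insert $M_o=4\,\mathbb E_JP_JMP_{J^c}$. For fixed $J$, the coordinates in $J^c$ can be replaced by their copies. The resulting sum is the conditional expectation of the decoupled sum given the signs, the unprimed coordinates in $J$ and the primed coordinates in $J^c$. Jensen's inequality completes the replacement.

Let $U'$ and $B'$ be the $m\times n$ matrices with rows $\mathbf u_j'$ and $\mathbf b_j'$. Since $\mathbb Ee^{b^2}\le e^{2p}$, the largest row or column norm $\varrho$ of $B'$ satisfies
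$$\mathbb Ee^{\varrho^2}\le1+m(e^{2np}-1)+ne^{2mp}\le1+2mnp\,e^{2np}+ne^{2mp}\le e^{Cmp}.$$
Here we used $m\ge n$ and $mp\ge1+\log n$. By (F4), the $L^t$-norms of $\|B'\|$ and $\|U'\|$ are at most $C\sqrt{mp}$ and $C\sqrt m$, respectively.

**Step 3: uniform bounds on blocks.** Given the signs and the primed variables, $\Lambda_2(M)$ is sub-Gaussian with constant $C\|B'\|\|M\|_F$. Splitting the SVD into blocks of $s$ singular values writes $M$ as a sum of matrices of rank at most $s$. They lie within its row and column supports, and their Frobenius norms total at most $\|M\|_{(s)}$.

Apply (F5) and a union bound over supports. For every $x\ge1$, with conditional probability at least $1-e^{-x}$,
$$|\Lambda_2(M)|\le C\|B'\|\,\|M\|_{(s)}\min\Big\{\sqrt{ns+x},\ \sqrt{|J|(s+\log n+x)}\Big\}\tag{13}$$
for all $J$ and all $M$ supported on $J\times J$. The same bound holds for $\Lambda_1$ with $U'$ in place of $B'$. In particular, the symmetric term has $L^t$-norm at most $C\sqrt{m(ns+t)}$.

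**Step 4: the skew-symmetric term.** Let $H\in\mathcal G$ have weights $\omega$, and write $K=K_H$. Put $J_0=\{1,\dots,n\}$, $J_\nu=\{k:\omega_k>2^{\nu-1}p\}$ for $\nu\ge1$, and $I_\nu=J_\nu\setminus J_{\nu+1}$. Skew-symmetry gives
$$K=\sum_{\nu\ge0}\Big(P_{I_\nu}KP_{J_\nu}-(P_{I_\nu}KP_{J_{\nu+1}})^T\Big).$$
The $\nu$th term is supported on $J_\nu\times J_\nu$. Its $(s)$-norm is at most $C\sqrt{2^\nu/p}\,\mu_\nu$, where $\mu_\nu=\|P_{I_\nu}W_\omega K\|_{(s)}$. Moreover,
$$\sum_{\nu\ge1}2^\nu p\,|J_\nu|\le4\sum_k\omega_k\le4,\qquad\sum_\nu\mu_\nu^2\le1.$$
For the second bound, note that $(\sum_\nu\|P_{I_\nu}M\|_*^2)^{1/2}$ is a norm that equals $\|M\|_*$ on rank-one matrices, so it is at most $\|M\|_*$ in general.

Use the first alternative in (13) for $\nu=0$ and the second for $\nu\ge1$. By Cauchy–Schwarz,
$$\sup_{\mathcal G}|\Lambda_2(K_H)|\le C\|B'\|\Big(\sqrt{\frac{ns+x}{p}}+\frac{\sqrt{s+\log n+x}}{p}\Big).$$
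Integrating this tail bound and collecting the three terms yields
$$\|\Delta\|_{L^t}\le C\sqrt{\frac{m_*(s,p)+t/p}{m}}.$$
Take $t=c\epsilon^2pm$, which lies in $[1,mp]$, and use $\mathbb P(\Delta>e\|\Delta\|_{L^t})\le e^{-t}$. □

### A.6 Proof of Lemma 3.1 and Theorems 3.1 and 3.2

*Proof of Lemma 3.1.* Take a Takagi factorization $S_X=\sum_k\sigma_kw_kw_k^T$. Put $Y=\sum w_kw_k^T$ and $P=\sum w_kw_k^H$, with both sums over $k\le\min\{2r,n\}$. For any $M$, pinching gives
$$\|M\|_*\ge\|PMP^T\|_*+\|(I-P)M(I-P)^T\|_*\ge\operatorname{Re}\langle Y,M\rangle+\tau_{4r}(M).$$
Since $Y$ is symmetric, $|\langle Y,H\rangle|\le\sqrt{2r}\|S_H\|_F$ and
$$\|X\|_*-\operatorname{Re}\langle Y,X\rangle=\Gamma(X)+\tau_{2r}(S_X)\le\Gamma(X)+\tau_r(X).$$
Apply the pinching bound to $X$ and to $X+H$, and use $\tau_{8r}(H)\le\tau_{4r}(X)+\tau_{4r}(X+H)$. This proves the inequality.

If $X$ is PSD, then $S_X$ is PSD with the same trace, so $\Gamma(X)=0$. The transpose-symmetric case is immediate. Finally, let $X=vw^T$ with unit vectors $v,w$. After a phase change $v^Hw\ge0$, so some unitary $Q$ makes both $Qv$ and $Qw$ real. The possibly nonzero eigenvalues of the real symmetric matrix $QS_XQ^T$ are $(v^Hw\pm1)/2$. Hence $\|S_X\|_*=1=\|X\|_*$. □

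*Proof of Theorem 3.1.* Apply Theorem 2.1 with $s=8r$. A difference of two matrices of rank at most $r$ has $\tau_s=0$, which gives injectivity. If also $\Gamma(X)=0$, then Lemma 3.1 gives $\tau_s(H)\le\sqrt s\|S_H\|_F$ for $H=\hat X-X$. Hence $H=0$. □

*Proof of Theorem 3.2.* Apply Theorem 2.2 with $s=16r$. Feasibility gives $\|H\|_{\mathcal A}\le2(\varepsilon_1/m+\varepsilon_2)$. By (6) with $\omega=0$, (4) and Lemma 3.1,
$$(1-\epsilon)\|H\|_u\le2\Big(\frac{\varepsilon_1}m+\varepsilon_2\Big)+\epsilon\|S_H\|_F+\epsilon\,\frac{\Gamma(X)+\tau_r(X)}{\sqrt r}.$$
For a small absolute $\epsilon$, (5) absorbs $\epsilon\|S_H\|_F$ into the left side. A second use of (5) gives the claim. □

### A.7 Proof of Theorem 3.3

The matrices $\xi_j=\mathbf u_j\mathbf u_j^H-I$ are centered and lie in the real space of Hermitian matrices with zero diagonal. This space has dimension $d=n^2-n$, and $\|\xi_j\|_F^2=d$. Their marginals are sub-exponential by (F2). Extend the sample to $\lfloor c'd\rfloor\ge m$ vectors, apply (F6), and pass to a principal submatrix. With probability at least $1-Ce^{-cn}$, the Gram matrix of $\xi_1,\dots,\xi_m$ satisfies $G\succeq(d/2)I$.

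Let $Z=\sum_j[G^{-1}\mathcal A(K_X)]_j\,\xi_j$. It has zero diagonal. Since $\mathbf u_l^H\xi_j\mathbf u_l=G_{lj}$, it also satisfies $\mathcal A(Z)=\mathcal A(K_X)$. Thus $S_X+Z$ is feasible, and
$$\|Z\|_*^2\le n\|Z\|_F^2\le\frac{2\|\mathcal A(K_X)\|_2^2}{n-1}.$$
By (F2), $\mathbb E\|\mathcal A(K_X)\|_2^2\le4mp\|K_X\|_F^2$. Markov's inequality and the assumption on $m$ give $\|Z\|_*\le\Gamma(X)/2$ with overall probability at least $0.9$. On this event,
$$\|\hat X\|_*\le\|S_X+Z\|_*\le\|X\|_*-\Gamma(X)/2,$$
and the triangle inequality gives the claim. □

### A.8 Proof of Theorem 3.4

**Lemma A.3.** *Let $H=X-X_t$ and $\lambda=\|H\|_u+\sigma$. Conditionally on $X_t$, the weights from steps 1 and 2 satisfy $\|\mathcal T_\omega(H)\|_F\le C\lambda$ with probability at least $1-ne^{-L/8}$.*

*Proof.* We may assume $\lambda>0$, and we use the notation of Appendix A.4. The test batch is independent of $H$. Isolating coordinate $k$ in (8) gives $\mathbf u^HH\mathbf u=-2\mathrm ib_k(K\mathbf a)_k+Y_k$, where
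$$Y_k=\mathbb E[\mathbf u^HH\mathbf u\mid u_l,\ l\ne k]+2a_k(S_o\mathbf a)_k+2b_k(S_o\mathbf b)_k+2\mathrm ia_k(K\mathbf b)_k.$$
The four linear forms appearing here do not involve $u_k$. By (9), $\mathbb E[|Y_k|\mid u_k]\le C\lambda$.

The definition of $\beta$ gives
$$p/2\le\mathbb E[\chi(b)|b|]\le p,\qquad\mathbb E\chi(b)\le p/\beta,\qquad\beta\ge\sqrt{p/2}\ge p.$$
Each summand in step 1 thus differs from $\xi=2\chi(b_k)|b_k||(K\mathbf a)_k|$ by at most $\chi(b_k)(|Y_k|+\sigma)$, a variable with mean at most $Cp\lambda/\beta$. By independence and (11), $cp\rho_k\le\mathbb E\xi\le2p\rho_k$ and $\mathbb E\xi^2\le4p\rho_k^2$.

Since $N\ge C/p$, the Chebyshev and Markov inequalities place each group mean in
$$\big[c_1p\rho_k-C_1p\lambda/\beta,\ \ C_1p\rho_k+C_1p\lambda/\beta\big]$$
with probability at least $3/4$. By Hoeffding's inequality, all medians $g_k$ lie in these intervals with probability at least $1-ne^{-L/8}$.

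On this event, (12) and $|I|\le2\beta/p$ give $\sum_{k\in I}g_k\le C_2\lambda$. Consequently $g_k\le C_2p\lambda/\beta$ for $k\notin I$. For a large absolute $C_3\ge1$, every row with $\rho_k>C_3\lambda/\beta$ therefore belongs to $I$ and has $\omega_k\ge cp\rho_k/\lambda$. By (12), these rows contribute at most $C\lambda^2$ to $\|W_\omega K\|_F^2$.

For each remaining row, restricting to the event $|b|\le\beta$ gives
$$\mathbb E\min\{\rho_k^2b^2/\lambda^2,\ \rho_k|b|/\lambda\}\ge\frac{p\rho_k^2}{2C_3\lambda^2}.$$
By (10), these rows contribute at most $\sum p\rho_k^2\le C\lambda^2$. The block $S_H$ is controlled by (9). □

*Proof of Theorem 3.4.* With the stated probability, the main batch satisfies (6) with $s=16r$ and a small absolute $\epsilon$, and Lemma A.3 holds in every round. Put $H_t=X-X_t$.

Since $\mathcal T_\omega(X)$ has rank at most $2r$, the matrix $\mathcal T_\omega(X)-R_t$ has rank at most $4r$ and Frobenius norm at most $2\|\mathcal T_\omega(H_t)\|_F$. Since $X\in\mathcal F$, optimality in step 3 gives
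$$\|\mathcal T_\omega(H_{t+1})\|_*\le2\|\mathcal T_\omega(X)-R_t\|_*\le8\sqrt r\,\|\mathcal T_\omega(H_t)\|_F.$$
Feasibility gives $\|H_{t+1}\|_{\mathcal A}\le4\sigma$ on the main batch. By (6) and Lemma A.3,
$$(1-\epsilon)\|H_{t+1}\|_u\le4\sigma+C\epsilon(\|H_t\|_u+\sigma).$$
For small $\epsilon$, this yields $\|H_{t+1}\|_u\le\frac12\|H_t\|_u+C\sigma$. Iterating proves the theorem. □

## B Limitations

The exact threshold is sharp up to absolute constants for each distribution. The stability bounds are sharp only in the worst case over distributions with a given $c_u$. We do not prove an upper bound matching Theorem 3.3. Theorem 3.4 concerns a fixed matrix and uses fresh test batches, so efficient uniform recovery of all indefinite matrices at the rate $m_*(r,q)$ remains open. All recovery guarantees rely on the diagonal observations in (1).
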